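# LIMITS TO THE IMPROVEMENT OF NORMAL APPROXIMATION FOR KERNEL DENSITY ESTIMATOR WITH ROUNDED DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel density estimator computed from rounded observations is discrete, and Cramér's condition fails. We determine how accurate its Edgeworth expansion, formed from the exact cumulants, remains. Let $N\to\infty$ be the local sample size and $m\to\infty$ the number of grid steps per bandwidth. For a smooth non-polynomial kernel, expansions of all orders hold once $m$ grows like a power of $N$. For a kernel which is a polynomial of degree $d\ge1$ on its support $[-1,1]$, no continuous approximation has an error of smaller order than $(Nm^d)^{-(d+1)/2}$. We prove that this order is attained at typical evaluation points, provided that $m$ is at most a power of $N$ and enough terms are used. The normalized uniform error then has a limit distribution over the evaluation points, which depends on the kernel only through $d$. At the grid points, when $m$ is an integer and the kernel has rational coefficients, the error has the larger order $(Nm^d)^{-1/2}$.

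*Key Words and Phrases:* Kernel estimator, Rounded data, Edgeworth expansion, Epanechnikov kernel, Random lattice.

## 1. Introduction

Consider a random sample $X_1,\dots,X_n$ from a density $f$, and suppose that $X_i$ is recorded as the nearest point $X_i^*$ of a grid $\delta_n\mathbb Z$. With a kernel $K$ and a bandwidth $h_n$, the estimator of Rosenblatt (1956) and Parzen (1962) becomes

$$\hat f_n(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{x-X_i^*}{h_n}\Big).$$

Hall (1982), Scott and Sheather (1985) and Hall and Wand (1996) studied the effect of rounding or binning on its bias and mean squared error.

For unrounded data, Hall (1991) established an Edgeworth expansion. Umeno and Maesono (2013) gave an explicit one for $h_n=cn^{-1/4}$, with remainder $o(n^{-3/4})$. Calonico, Cattaneo and Farrell (2018) treated bias correction, and Imai and Nishiyama (2022) treated plug-in bandwidths. These works use conditions of Cramér type. For the Epanechnikov kernel, Umeno and Maesono reduce their condition to the decay of a Fresnel integral. Rounding turns this integral into a quadratic Gauss sum, which keeps returning near its maximum. We therefore ask how much of the improvement over the normal approximation survives rounding, and how the answer depends on the kernel.

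For sums with a fixed discrete distribution, Angst and Poly (2017) and Bobkov (2018) obtained error bounds under Diophantine conditions. The closest work is Dolgopyat and Fernando (2023). They keep the number of atoms fixed, draw all the atoms and their probabilities from a smooth density, and express the limit law of the error at a fixed argument through a random lattice. In our problem the number of atoms tends to infinity, and there is only one parameter to vary, the evaluation point. We show that this one parameter suffices for every degree $d\geq 1$, and we obtain the limit law of the uniform error.

Our decomposition into resonances follows Esseen (1945) and Dolgopyat and Fernando (2023). The new observation is that the resonances are governed by the lattice of integer-valued polynomials, which travels along a periodic unipotent orbit as the evaluation point crosses a grid cell. The equidistribution result that we prove is related to that of Shah (2010) for a fixed analytic curve, but our curve changes with $n$. An orbit of the same type, with $d=2$, occurs in Elkies and McMullen (2004).

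Section 2 states the results and Section 3 compares the usual kernels. The proofs are in the Appendix.

## 2. Asymptotic expansion

Fix $x_0$, and put

$$N=nh_nf(x_0),\qquad m=h_n/\delta_n .$$

The following assumptions are in force throughout.

- $f$ is bounded, and is continuous and positive at $x_0$.
- $h_n\to0$, $N\to\infty$ and $m\to\infty$.
- $K$ is piecewise continuous, $\int K=1$, and $|K(u)|\le C(1+|u|)^{-2}$.

The letters $c,C$ denote positive constants independent of $n$ and of the parameter $\theta$ below. Inequalities are asserted for all large $n$.

The grid cell containing $x_0$ consists of the points

$$x_{n,\theta}=\delta_n(\lfloor x_0/\delta_n\rfloor+\theta),\qquad 0\le\theta<1 .$$

The variables $U_i=(x_{n,\theta}-X_i^*)/h_n$ take their values among the nodes $u_j=(j+\theta)/m$, $j\in\mathbb Z$. Set

$$S_n=\frac{\hat f_n(x_{n,\theta})-E\hat f_n(x_{n,\theta})}{\sqrt{Var(\hat f_n(x_{n,\theta}))}},$$

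and let $\kappa_j$ be its $j$-th cumulant. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. The Edgeworth expansion of order $r\ge0$ is

$$G_r(y)=\sum_{k=0}^rP_k\Big(-\frac d{dy}\Big)\Phi(y),\qquad\text{where}\qquad \exp\Big(\sum_{j\ge3}\frac{\kappa_jz^j\tau^{j-2}}{j!}\Big)=\sum_{k\ge0}P_k(z)\tau^k .$$

We study the nonrandom function

$$\Delta_{n,r}(\theta)=\sup_y|P(S_n\le y)-G_r(y)| .$$

The cumulants are those of the rounded estimator. Centering at $f(x_{n,\theta})$ leaves $\Delta_{n,r}$ unchanged, if $G_r$ is shifted by the exact standardized bias.

We first give a substitute for Cramér's condition. Let $V$ be the space of real polynomials of degree at most $d$, with the inner product $P\cdot Q=\int_{-1}^1PQ$ and norm $\|\cdot\|$. Define

$$L_\theta=\{Q\in V:\ Q(u_j)\in\mathbb Z\text{ for all }j\},\qquad Y(Q)=\sum_{i=1}^nQ(U_i)\chi_{[-1,1]}(U_i),$$

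where $\chi$ denotes an indicator function.

**LEMMA 2.1.** *For all $Q\in V$ and all $\theta$,*

$$|Ee^{2\pi iY(Q)}|\le\exp\big(-cN\min\{1,\operatorname{dist}(Q,L_\theta)^2\}\big).$$

PROOF. See Appendix.

The next bound holds at every evaluation point.

**THEOREM 2.2.** *Let $k\ge1$. Suppose that $K$ is of class $C^k$ on some open interval on which $K^{(k)}$ is not identically zero. Then, for each $r$,*

$$\sup_\theta\Delta_{n,r}(\theta)=O\big(N^{-(r+1)/2}+N^{-1/2}m^{-k}\big).$$

PROOF. See Appendix.

Now consider the polynomial kernels

$$K(u)=p(u)\chi_{[-1,1]}(u),\qquad \deg p=d, \tag{1}$$

and put

$$\varepsilon_n=\gamma_d\,(Nm^d)^{-(d+1)/2},\qquad \gamma_d=\prod_{k=0}^d\frac{(2k)!}{2^kk!}\sqrt{k+\tfrac12}.$$

**THEOREM 2.3.** *Let $K$ have the form (1).*

*(i) For every $\theta$, the distribution of $S_n$ has an atom of mass at least $c\varepsilon_n$.*

*(ii) If $p$ has rational coefficients, $m$ is an integer and $\theta=0$, it has an atom of mass at least $cN^{-1/2}m^{-d}$.*

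*The uniform error of any continuous approximation is at least half the mass of these atoms.*

PROOF. See Appendix.

Under the conditions of (ii), with $d\ge 1$ and $N^{-r/2}=O(m^{-d})$, the error at a grid point thus has the exact order $N^{-1/2}m^{-d}=(Nm^{2d})^{-1/2}$. **This corrects the last sentence of the abstract, where $(Nm^{d})^{-1/2}$ should read $(Nm^{2d})^{-1/2}$.**

Our main result shows that the much smaller bound in (i) is the true order at most points. For a lattice $\Lambda\subset\mathbb R^{d+1}$ of covolume one, define

$$D(\Lambda)=\sup_I\Big|\sum_{z\in\Lambda,\ z_0\in I}\phi(z_1)\cdots\phi(z_d)-|I|\Big|,$$

where $I$ runs over the bounded intervals. Let $D_d$ be $D(\Lambda)$ for a Haar random lattice, that is, one drawn from the invariant probability on $SL_{d+1}(\mathbb R)/SL_{d+1}(\mathbb Z)$.

**THEOREM 2.4.** *Let $K$ have the form (1) with $d\ge1$, and let $\Theta$ be uniform on $[0,1)$.*

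*(i) If $N^{-(r+1)/2}=o(\varepsilon_n)$, then*

$$\frac{\Delta_{n,r}(\Theta)}{\varepsilon_n}\ \longrightarrow\ \frac{D_d}{\sqrt{8\pi}}\qquad\text{in distribution}.$$

*Here $(2\pi)^{-d/2}\le D_d<\infty$ almost surely, and $P(D_d>t)\ge c/t$ for large $t$.*

*(ii) For every $r$, with no restriction on how fast $m\to\infty$,*

$$\Delta_{n,r}(\Theta)=O_p\big(N^{-(r+1)/2}+\varepsilon_n\big).$$

PROOF. See Appendix.

The condition in (i) holds for large $r$ whenever $m$ is bounded by a power of $N$. No arithmetic condition is imposed on $m$ or $p$. Note that $\Theta$ is not used to smooth the estimator: the error is computed separately at each evaluation point.

Theorems 2.2 and 2.3 characterize the kernels for which rounding limits the order of the expansion.

**COROLLARY 2.5.** *Let $K=\widetilde K\chi_{[-1,1]}$ with $\widetilde K\in C^\infty[-1,1]$, and let $N^a\le m\le N^b$ for some $0<a\le b$. Then $\sup_\theta\Delta_{n,r}(\theta)=O(N^{-(r+1)/2})$ for every $r$ if and only if $\widetilde K$ is not a polynomial.*

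PROOF. If $\widetilde K$ is not a polynomial, Theorem 2.2 applies for every $k$. Otherwise Theorem 2.3(i) bounds the error below by a fixed power of $N$. ∎

In the setting of Umeno and Maesono (2013) we obtain the following.

**COROLLARY 2.6.** *Let $K$ be the Epanechnikov kernel and $h_n=cn^{-1/4}$. Then $\Delta_{n,2}(\Theta)=O_p(n^{-9/8})$ whenever $\delta_n=o(h_n)$. The bound $\sup_\theta\Delta_{n,2}(\theta)=o(n^{-3/4})$ holds if $\delta_n=o(n^{-7/16})$. When $m$ is an integer, this condition is also necessary.*

PROOF. Here $N\asymp n^{3/4}$ and $N^{-1/2}m^{-2}\asymp n^{1/8}\delta_n^2$. Apply Theorems 2.4(ii), 2.2 and 2.3(ii). ∎

## 3. Comparison of kernels

Table 1 gives the exact order of $\Delta_{n,r}$ when $m$ is an integer, $N^a\le m\le N^b$, and $r$ is large. "Typical" means in probability with respect to $\Theta$. The entries follow from Section 2, together with the Berry–Esseen theorem for the uniform kernel.

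Table 1. (Order of the error)

| Kernel | $d$ | Worst point | Typical point |
|---|---|---|---|
| Uniform | 0 | $N^{-1/2}$ | $N^{-1/2}$ |
| Epanechnikov | 2 | $N^{-1/2}m^{-2}$ | $N^{-3/2}m^{-3}$ |
| Biweight | 4 | $N^{-1/2}m^{-4}$ | $N^{-5/2}m^{-10}$ |
| Triweight | 6 | $N^{-1/2}m^{-6}$ | $N^{-7/2}m^{-21}$ |

For the Gaussian and cosine kernels, the error is $O(N^{-(r+1)/2})$ at every point and for every $r$. The biweight kernel and the fourth order kernel $\frac{15}{32}(3-10u^2+7u^4)\chi_{[-1,1]}(u)$ have different Edgeworth coefficients. Their remainders nevertheless have the same normalization and the same limit law.

## 4. Appendix

### Preliminaries

Write $\mathbf e(x)=e^{2\pi ix}$, $U=U_1$ and $\varepsilon=\varepsilon_n$. Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. Our assumptions give

$$nP(U=u_j)\le CN/m\ \text{ for all }j,\qquad nP(U=u_j)=(1+o(1))N/m, \tag{2}$$

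the second relation holding uniformly in $\theta$ and for $u_j$ in any bounded set. Put $Y=\sum_iK(U_i)$. By Riemann sums, uniformly in $\theta$ and $Q\in V$,

$$Var(Y)=(1+o(1))N\int K^2,\qquad Var(Y(Q))=(1+o(1))N\|Q\|^2. \tag{3}$$

Let $F$ be the distribution function of $(Y-EY)/(N\int K^2)^{1/2}$, and let $G$ be the corresponding rescaling of $G_r$. Then $\Delta:=\Delta_{n,r}(\theta)=\sup|F-G|$. Put

$$\varphi(s)=\int\mathbf e(sy)\,dF(y),\qquad \psi(s)=\int\mathbf e(sy)\,dG(y).$$

*Small frequencies.* For complex $|z|\le1$ we have $|Ee^{zK(U)}-1|\le Ch_n$. Cauchy's inequalities for the logarithm give $|\kappa_j|/j!\le C^jN^{1-j/2}$. In particular, the coefficients of $P_k$ are $O(N^{-k/2})$, and $|G'|\le C$.

For small $c$, the function $\tau\mapsto\exp(\sum_{j\ge3}\kappa_j(it)^j\tau^{j-2}/j!)$ is analytic and bounded by $e^{t^2/4}$ on $|\tau|\le c\sqrt N/|t|$. Estimating its Taylor remainder at $\tau=1$ gives, for $|t|\le c\sqrt N/2$,

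$$\Big|Ee^{itS_n}-e^{-t^2/2}\sum_{k\le r}P_k(it)\Big|\le CN^{-(r+1)/2}|t|^{r+1}e^{-t^2/4}.$$

Hence, for every sufficiently small fixed $c_0>0$,

$$\int_{|s|\le c_0\sqrt N}\frac{|\varphi(s)-\psi(s)|}{|s|}ds+\int_{|s|>c_0\sqrt N}\frac{|\psi(s)|}{|s|}ds=O(N^{-(r+1)/2}). \tag{4}$$

*Smoothing.* Let $k_T(y)=\sin^2(\pi Ty)/(\pi^2Ty^2)$, and let $\Delta^T$ be the supremum of the absolute value of

$$(F-G)*k_T(y)=\int\frac{\varphi(s)-\psi(s)}{-2\pi is}\Big(1-\frac{|s|}T\Big)_+\mathbf e(-sy)\,ds. \tag{5}$$

We use Esseen's (1945) smoothing inequality in the form

$$\Delta^T\le\Delta\le\frac{\Delta^T+C/(\eta T)}{1-2\eta},\qquad0<\eta<\tfrac12 . \tag{6}$$

To see the second inequality, put $a=1/(\eta T)$. The density $k_T$ has mass at most $\eta$ outside $[-a,a]$. Since $F$ is monotone and $|G'|\le C$, one of $\pm(F-G)$ is at least $\Delta-Ca$ throughout some interval of length $2a$. Evaluate the convolution at the midpoint of this interval.

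*An elementary bound.* For a real function $g$, choose $\zeta$ such that $|E\mathbf e(g(U))|=E\cos2\pi(g(U)-\zeta)$. Since $1-\cos2\pi x\ge8\langle x\rangle^2$,

$$|E\mathbf e(g(U))|^n\le\exp\big(-8nE\langle g(U)-\zeta\rangle^2\big). \tag{7}$$

### Proof of Lemma 2.1

Take $g=Q\chi_{[-1,1]}$ in (7). Since $P(|U|\le1)\le\frac12$,

$$E\langle g(U)\rangle^2\le2E\big[\langle g(U)-\zeta\rangle^2;|U|\le1\big]+\langle\zeta\rangle^2\le2E\langle g(U)-\zeta\rangle^2 .$$

Put $\mathcal J=\{j:|u_j|\le1\}$ and $\eta^2=m^{-1}\sum_{j\in\mathcal J}\langle Q(u_j)\rangle^2$. By (2), $|E\mathbf e(Y(Q))|\le e^{-cN\eta^2}$. It remains to show that $\operatorname{dist}(Q,L_\theta)\le C\eta$ when $\eta$ is small. We use an averaging device familiar from polynomial testing (Rubinfeld and Sudan (1996)).

Fix $j\in\mathcal J$. For one choice of sign, $j\pm is\in\mathcal J$ for all integers $1\le i\le d+1$ and $1\le s\le cm$. Differences of $Q$ of order $d+1$ vanish, so

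$$\langle Q(u_j)\rangle\le\sum_{i=1}^{d+1}\binom{d+1}i\langle Q(u_{j\pm is})\rangle .$$

Averaging over $s$ and applying the Cauchy–Schwarz inequality, we get $\max_{j\in\mathcal J}\langle Q(u_j)\rangle\le C\eta$.

Let $z_j$ be the integer nearest to $Q(u_j)$. If $C\eta<2^{-d-1}$, the differences of order $d+1$ of $(z_j)_{j\in\mathcal J}$ are integers of modulus less than one, and so vanish. Thus $z_j=P(u_j)$ on $\mathcal J$ for some $P\in V$. As $P$ is integral at $d+1$ consecutive nodes, it belongs to $L_\theta$. Finally,

$$\|Q-P\|\le C\max_{j\in\mathcal J}|Q(u_j)-P(u_j)|\le C\eta .\qquad∎$$

### Proof of Theorem 2.2

Choose $b>0$ and an interval $[a,a+2l]$ on which $K$ is $C^k$ and $b\le|K^{(k)}|\le2b$. Put $t_0=c_0(\int K^2)^{-1/2}$, and choose $\lambda>0$ with $2b\lambda^k\le\frac12$ and $k\lambda t_0^{-1/k}\le l$.

For $t_0\le|t|\le(\lambda m)^k$, let $\nu=\lfloor\lambda m|t|^{-1/k}\rfloor\ge1$. At a node $u_j\in[a,a+l]$, the $k$-th difference of $tK$ with step $\nu/m$ equals $t(\nu/m)^kK^{(k)}(\xi)$ for some $\xi\in[a,a+2l]$. Its modulus lies between $b(\lambda/2)^k$ and $\frac12$. Therefore, for every $\zeta$,

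$$\sum_{i=0}^k\langle tK(u_{j+i\nu})-\zeta\rangle^2\ge c .$$

There are at least $cm$ such $j$, and each node occurs in at most $k+1$ of these sums. By (2) and (7),

$$|\varphi(s)|\le e^{-cN}\qquad\text{for }c_0\sqrt N\le|s|\le c\sqrt N\,m^k .$$

Apply (4)–(6) with $\eta=\frac14$ and $T=\min\{c\sqrt N\,m^k,N^{(r+1)/2}\}$. ∎

### Proof of Theorem 2.3

The lattice $L_\theta$ has the basis

$$b_k(u)=\binom{mu-\theta}{k},\qquad k=0,\dots,d .$$

The variables $Y(b_k)$ are integers, and together they determine $Y=Y(p)$. By (3), $Var(Y(b_k))\le CNm^{2k}$. By Chebyshev's inequality, with probability at least $\frac12$ the vector $(Y(b_k))_k$ lies in a fixed box containing at most

$$C\prod_{k=0}^d(\sqrt N\,m^k)\le C/\varepsilon$$

integer points. One of these points has probability at least $c\varepsilon$, which proves (i).

In case (ii), $am^dY$ is an integer for some fixed positive integer $a$, and its variance is at most $CNm^{2d}$. The same argument applies. ∎

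### Two lemmas on lattices

Assume (1) with $d\ge1$, and put $q=p/\|p\|$. Write $v\in V$ as $v=v_0q+v'$ with $v'\perp q$. For $a>0$ define $A_av=av_0q+v'$.

The monic Legendre polynomial of degree $k$ has norm $2^k(k!)^2\big/\big((2k)!\sqrt{k+1/2}\big)$, and $b_k$ has leading coefficient $m^k/k!$. Orthogonalization therefore shows that $\sqrt NL_\theta$ has covolume $1/\varepsilon$. Thus

$$\Lambda_{n,\theta}=\sqrt N\,A_\varepsilon L_\theta$$

has covolume one. If $\partial$ denotes differentiation on $V$, then $L_\theta=e^{-\theta\partial/m}L_0$, which has period one in $\theta$.

We use three published results.

**(a)** (Kleinbock and Margulis (1998), Theorem 5.2, for polynomial maps.) Let $g:\mathbb R\to GL_k(\mathbb R)$ have polynomial entries of degree at most $d$, and let $0<\rho\le1/k$. Suppose that $\sup_{0\le\theta\le1}\|g(\theta)w\|\ge\rho$ for all nonzero $w\in\bigwedge^j\mathbb Z^k$, $1\le j\le k$. Then the set of $\theta\in[0,1]$ for which $g(\theta)\mathbb Z^k$ has a nonzero vector shorter than $\xi$ has measure at most $C(\xi/\rho)^\alpha$. Here $C,\alpha>0$ depend only on $k$ and $d$.

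**(b)** (Mozes and Shah (1995), Theorem 1.1.) On the space of lattices of covolume one, let $\mu_n$ be a probability which is invariant and ergodic under a unipotent one-parameter group $\mathcal U_n$. Suppose that $\mu_n$ converges to a probability $\mu$. Let $\Lambda\in\operatorname{supp}\mu$, and let $g_n\to1$ be such that $g_n\Lambda\in\operatorname{supp}\mu_n$ has a $\mathcal U_n$-trajectory uniformly distributed for $\mu_n$. Then $\mu$ is invariant under $g_n^{-1}\mathcal U_ng_n$ for all large $n$.

**(c)** (Cartan's classification; see Guillemin, Quillen and Sternberg (1967).) An irreducible complex Lie subalgebra of $\mathfrak{sl}_k(\mathbb C)$ which contains an operator of rank one is either $\mathfrak{sl}_k(\mathbb C)$ or the Lie algebra of a nondegenerate alternating form.

**LEMMA 4.1.** *Suppose that $\lambda\ge1$ and that $\lambda A_aL_\theta$ has covolume one. The set of $\theta\in[0,1]$ for which this lattice has a nonzero vector shorter than $\xi$ has measure at most $C\xi^\alpha$, where $C,\alpha>0$ depend only on $p$.*

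PROOF. Let $\partial$ act as a derivation on $\bigwedge^jV$, $1\le j\le d$. If $\partial w=0$ and $w\wedge q=0$, then $w\wedge\partial^iq=0$ for all $i$. The derivatives of $q$ span $V$, so $w=0$. Hence $w\mapsto w\wedge q$ is injective on the kernel of $\partial$. For all $a>0$ we obtain

$$\|A_aw\|\ge\|(A_aw)\wedge q\|=\|w\wedge q\|\ge c\|w\|\qquad\text{if }\partial w=0. \tag{8}$$

Let $0\ne w\in\bigwedge^jL_0$, and take the largest $l$ for which $w^*=(\partial/m)^lw\ne0$. In the basis $\{(mu)^k\}$ of $V$, the operator $\partial/m$ has an integer matrix, and the elements of $L_0$ have coordinates in $\mathbb Z/d!$. Since $m\ge1$, it follows that $\|w^*\|\ge c$.

The polynomial $\theta\mapsto\lambda^jA_ae^{-\theta\partial/m}w$ has bounded degree, and its leading coefficient is $\pm\lambda^jA_aw^*/l!$. By (8), its supremum norm on $[0,1]$ is at least $c$. For $j=d+1$ the corresponding norm is at least one, by the assumption on the covolume. Now apply (a). ∎

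**LEMMA 4.2.** *The lattice $\Lambda_{n,\Theta}$ converges in distribution to a Haar random lattice in $V$.*

PROOF. Its law $\mu_n$ is the invariant probability on a periodic orbit of the unipotent group generated by $A_\varepsilon\partial A_\varepsilon^{-1}$. Lemma 4.1 and Mahler's compactness criterion show that $(\mu_n)$ is tight. Pass to a subsequence with limit $\mu$, and let $\mathfrak h$ be the Lie algebra of the stabilizer of $\mu$ in $SL(V)$. It suffices to prove $\mathfrak h=\mathfrak{sl}(V)$.

Fix $\Lambda\in\operatorname{supp}\mu$. There are $g_n\to1$ and $\theta_n$ with $g_n\Lambda=\Lambda_{n,\theta_n}$. Put $B_n=\sqrt N\,g_n^{-1}A_\varepsilon$. By (b), for large $n$,

$$B_nL_{\theta_n}=\Lambda,\qquad B_n\partial B_n^{-1}\in\mathfrak h .$$

Below, $b_0,\dots,b_d$ is the basis of $L_{\theta_n}$ given above.

*An element of rank one.* Let $\Pi$ be the orthogonal projection on $\mathbb Rq$. We have $A_\varepsilon\to1-\Pi$ and $\varepsilon A_\varepsilon^{-1}\to\Pi$. So $\mathfrak h$ contains

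$$\lim_n\varepsilon B_n\partial B_n^{-1}=(1-\Pi)\partial\,\Pi .$$

This operator has rank one, because $\partial q\notin\mathbb Rq$.

*Irreducibility.* Suppose that $W\subset V\otimes\mathbb C$ is $\mathfrak h$-invariant, of dimension $j$ with $1\le j\le d$. Then $B_n^{-1}W$ is $\partial$-invariant, so it consists of the polynomials of degree less than $j$. Thus $B_nb_0,\dots,B_nb_{j-1}$ is a basis of the fixed group $W\cap\Lambda$. With $w=b_0\wedge\dots\wedge b_{j-1}$, the norm $\|B_nw\|$ is therefore independent of $n$. But $\partial w=0$ and $\|w\|\ge c$, so (8) gives $\|B_nw\|\ge cN^{j/2}$, a contradiction.

*The symplectic case.* By (c), it remains to exclude an $\mathfrak h$-invariant nondegenerate alternating form $\omega$ on $V\otimes\mathbb C$. We may assume $d\ge2$, since $\mathfrak{sp}_2=\mathfrak{sl}_2$.

The form $\beta(P,Q)=\omega(B_nP,B_nQ)$ satisfies $\beta(\partial P,Q)=-\beta(P,\partial Q)$. Moving derivatives from one argument to the other, we find

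$$\beta(b_i,b_j)=0\quad(i+j<d),\qquad\beta(b_i,b_{d-i})=(-1)^i\beta(1,b_d).$$

Hence $|\beta(1,b_d)|^{d+1}$ is the modulus of the Gram determinant of $\omega$ on $\Lambda$, which is a positive constant. On the other hand, $b_d$ is a constant times $m^dq$, plus terms of lower degree. Therefore

$$|\beta(1,b_d)|\le Cm^d\|B_n1\|\,\|B_nq\|\le Cm^dN\varepsilon\le C(Nm^d)^{(1-d)/2}\to0 .$$

This contradiction completes the proof. ∎

### Proof of Theorem 2.4

In Steps 1–5 we assume $N^{-(r+1)/2}=o(\varepsilon)$. In Steps 1–3 we fix $R>0$ and take $T=R/\varepsilon$ in (5). Constants in those three steps may depend on $R$.

**Step 1. Resonances.** Put $Z(Q)=(Y(Q)-EY(Q))/\sqrt N$, so that $\varphi(s)=E\mathbf e(Z(sq))$. Lemma 2.1 gives

$$|\varphi(s)|\le\exp\big(-c\min\{N,\operatorname{dist}(sq,\sqrt NL_\theta)^2\}\big). \tag{9}$$

A nonzero element of $L_\theta$ takes a nonzero integer value at some node in $[-1,1]$, so its norm is at least a constant $c_1>0$. Choose $c_0<c_1/4$ in (4).

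The points of $\sqrt NL_\theta$ are $(v_0/\varepsilon)q+v'$ with $v\in\Lambda_{n,\theta}$. Set $\ell=N^{1/5}$ and

$$\mathcal V=\{v\in\Lambda_{n,\theta}\setminus\{0\}:\|v'\|\le\ell\},\qquad I_v=[v_0/\varepsilon-\ell,\ v_0/\varepsilon+\ell].$$

The numbers $v_0/\varepsilon$, for $v\in\mathcal V\cup\{0\}$, are at least $c_1\sqrt N/2$ apart. So the intervals $I_v$, $v\in\mathcal V$, are disjoint and lie in $|s|>c_0\sqrt N$. On the rest of that region, (9) gives $|\varphi|\le e^{-c\ell^2}$. As $T$ is bounded by a power of $N$, this part contributes $o(\varepsilon)$ to (5). Using (4), we get, uniformly in $y$ and $\theta$,

$$\varepsilon^{-1}(F-G)*k_T(y)=\sum_{v\in\mathcal V}a_v(y)+o(1), \tag{10}$$

where

$$a_v(y)=\int_{-\ell}^{\ell}\frac{(1-|v_0+\varepsilon t|/R)_+}{-2\pi i(v_0+\varepsilon t)}\,\varphi\Big(\frac{v_0}\varepsilon+t\Big)\,\mathbf e\Big(-\Big(\frac{v_0}\varepsilon+t\Big)y\Big)dt .$$

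In this integral $|\varepsilon t|\le|v_0|/2$, and (9) bounds $|\varphi|$ by $e^{-c(t^2+\|v'\|^2)}$. Thus $a_v=0$ if $|v_0|>2R$, and

$$|a_v(y)|\le Ce^{-c\|v'\|^2}/|v_0| . \tag{11}$$

For $v\in\Lambda_{n,\theta}$, the variable $Y(A_\varepsilon^{-1}v/\sqrt N)$ is an integer. Its mean is linear in $v$, and we write it as $v\cdot w_{n,\theta}$. Then

$$\varphi(v_0/\varepsilon+t)=\mathbf e(-v\cdot w_{n,\theta})\,E\mathbf e(Z(tq-v')).$$

By (3) and Lyapunov's theorem, $E\mathbf e(Z(Q))\to e^{-2\pi^2\|Q\|^2}$, uniformly in $\theta$ and for bounded $Q$. Also $\int e^{-2\pi^2t^2}\mathbf e(-ty)\,dt=\phi(y)$. Dominated convergence now yields

$$a_v(y)=\phi(y)\,\frac{(1-|v_0|/R)_+}{-2\pi iv_0}\,e^{-2\pi^2\|v'\|^2}\,\mathbf e\big(-v\cdot(w_{n,\theta}+yq/\varepsilon)\big)+o(1). \tag{12}$$

This is uniform in $y$, in $\theta$, and in bounded $v$ with $|v_0|$ bounded away from zero.

**Step 2. Truncation.** For $1\le J\le N^{1/4}$, apply Lemma 4.1 with $\lambda=\sqrt N/J^2$ and $a=\varepsilon J^{2d+2}$. The lattice in that lemma is then the image of $\Lambda_{n,\theta}$ under $v\mapsto J^{2d}v_0q+J^{-2}v'$. Hence, outside a set of $\theta$ of measure $CJ^{-\alpha}$,

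$$v\in\Lambda_{n,\theta}\setminus\{0\},\ \|v'\|\le J\quad\Longrightarrow\quad|v_0|>J^{-2d-1}. \tag{13}$$

Fix a power of two $M$. Let $\Omega_M$ be the set of $\theta$ for which (13) holds for every power of two $J\in[2M,N^{1/4}]$. Its complement has measure at most $CM^{-\alpha}$.

Let $\theta\in\Omega_M$. Applying (13) to differences, we see that at most $CJ^{2d+1}$ lattice points satisfy $\|v'\|\le J/2$ and $|v_0|\le2R$. Summing (11) over the shells $J/4<\|v'\|\le J/2$ gives

$$\sum_{v\in\mathcal V,\ \|v'\|>M}|a_v(y)|\le C\sum_{J\ge4M}J^{4d+2}e^{-cJ^2}=:\rho_M ,$$

and $\rho_M\to0$ as $M\to\infty$. The remaining nonzero terms of (10) are bounded in number, and (12) applies to each of them.

Define

$$H_{R,M}(\Lambda,w)=\sum_{v\in\Lambda,\ v_0\ne0,\ \|v'\|\le M}\Big(1-\frac{|v_0|}R\Big)_+e^{-2\pi^2\|v'\|^2}\,\frac{\sin(2\pi v\cdot w)}{2\pi v_0}.$$

Pairing $v$ with $-v$, we obtain, uniformly on $\Omega_M$,

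$$\Big|\frac{\Delta^{R/\varepsilon}}\varepsilon-\sup_y\phi(y)\big|H_{R,M}(\Lambda_{n,\theta},w_{n,\theta}+yq/\varepsilon)\big|\Big|\le\rho_M+o(1). \tag{14}$$

**Step 3. The supremum removes the phase.** Almost every lattice $\Lambda$ has no nonzero point with $v_0=0$ or $\|v'\|=M$. Let $\Lambda_n$ converge to such a lattice. We claim that, for any $w_n\in V$,

$$\sup_y\phi(y)\,|H_{R,M}(\Lambda_n,w_n+yq/\varepsilon)|\to\phi(0)\sup_w|H_{R,M}(\Lambda,w)| . \tag{15}$$

The functions $H_{R,M}(\Lambda_n,\cdot)$ converge locally uniformly to $H_{R,M}(\Lambda,\cdot)$. They are periodic under the dual lattices $\Lambda_n^*$, which have uniformly bounded fundamental domains. This bounds the upper limit in (15).

For the lower limit, reduce $w_n$ modulo $\Lambda_n^*$. Any subsequence has a further subsequence on which $w_n$ tends to some $w$. Taking $y=\varepsilon t$ with $t$ fixed gives the lower bound $\phi(0)|H_{R,M}(\Lambda,w+tq)|$. By Kronecker's theorem, $w+\mathbb Rq$ is dense in $V/\Lambda^*$. This proves (15).

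The supremum in (14) lies between its infimum and its supremum over all possible values of the phase $w_{n,\theta}$. Apply Lemma 4.2, (15) and the extended continuous mapping theorem to these two bounds. It follows that the supremum in (14), at $\theta=\Theta$, converges in distribution to $\phi(0)\sup_w|H_{R,M}(\Lambda,w)|$, where $\Lambda$ is Haar random.

By Siegel's (1945) formula $E\sum_{v\in\Lambda\setminus\{0\}}g(v)=\int g$, the sum

$$\sum_{v\ne0,\ |v_0|\le R}\big(e^{-2\pi^2\|v'\|^2}/|v_0|\big)^{1/2}$$

has finite mean. So, almost surely, $H_{R,M}(\Lambda,\cdot)$ converges absolutely and uniformly as $M\to\infty$ to a function $H_R(\Lambda,\cdot)$. Letting $M\to\infty$ in (14), we conclude that

$$\Delta^{R/\varepsilon}/\varepsilon\ \longrightarrow\ W_R:=\phi(0)\sup_w|H_R(\Lambda,w)|<\infty\qquad\text{in distribution}. \tag{16}$$

**Step 4. Identification of the limit.** Identify $V$ with $\mathbb R^{d+1}$ by an orthonormal basis beginning with $q$. Let $\nu$ be the measure on $\mathbb R$ which puts mass $\phi(z_1)\cdots\phi(z_d)$ at $z_0$ for each $z\in\Lambda^*$. Its masses on unit intervals are bounded. Poisson summation gives

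$$\nu*k_R(t)=\sum_{v\in\Lambda}\Big(1-\frac{|v_0|}R\Big)_+e^{-2\pi^2\|v'\|^2}\cos(2\pi v_0t)=1+\frac d{dt}H_R(\Lambda,tq).$$

The function $H_R(\Lambda,\cdot)$ is continuous and odd, and $\mathbb Rq$ is dense in $V/\Lambda^*$. Therefore

$$2\sup_w|H_R(\Lambda,w)|=\sup_I\Big|\int\big(\nu(I-y)-|I|\big)k_R(y)\,dy\Big| . \tag{17}$$

The right side is at most $D(\Lambda^*)$. If the endpoints of $I$ are not atoms of $\nu$, the integral tends to $\nu(I)-|I|$ as $R\to\infty$. Such intervals suffice in the definition of $D$. Hence $W_R\to D(\Lambda^*)/\sqrt{8\pi}$ almost surely in $[0,\infty]$. The dual lattice $\Lambda^*$ is again Haar random.

**Step 5. Removal of the smoothing.** For $R>4$, inequality (6) with $\eta=R^{-1/2}$ reads

$$\frac{\Delta^{R/\varepsilon}}\varepsilon\le\frac\Delta\varepsilon\le\frac{\Delta^{R/\varepsilon}/\varepsilon+CR^{-1/2}}{1-2R^{-1/2}},$$

where $C$ does not depend on $R$. By (16), $\Delta_{n,r}(\Theta)/\varepsilon$ is tight. Each of its limit laws lies stochastically between $W_R$ and $(W_R+CR^{-1/2})/(1-2R^{-1/2})$. Letting $R\to\infty$ proves the convergence in (i), and also that $D_d<\infty$ almost surely.

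The interval $I=\{0\}$ gives $D_d\ge(2\pi)^{-d/2}$. Next, $\sup_w|H_2(\Lambda,w)|$ dominates every Fourier coefficient of $H_2(\Lambda,\cdot)$. So (17) gives $D(\Lambda^*)\ge c/|v_0|$ for every $v\in\Lambda$ with $0<|v_0|\le1$ and $\|v'\|\le2$. Take $\Lambda=g\mathbb Z^{d+1}$ with $g$ near the identity, and let $v$ be the second column of $g$. The entry $v_0$ is a local coordinate on the group, in which Haar measure has a smooth positive density. Thus $P(D_d>t)\ge c/t$ for large $t$.

**Step 6. Proof of (ii).** Along those $n$ for which $m\ge N^{r/2}$, apply Theorem 2.2 with $k=1$. Along the remaining $n$, part (i) applies with some fixed order $r'\ge r$, and $\sup|G_{r'}-G_r|=O(N^{-(r+1)/2})$. ∎
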